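# When Does Weight Decay Make Every Local Minimum Generalize? A Threshold at Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and gradient descent can fit the same data under the same weight decay and still have very different test errors. This cannot happen at convergence for a convex model, so the gap has been attributed to nonconvexity. We show that for ReLU networks the dividing line lies strictly inside the nonconvex world. Consider a three-layer network with ordinary weight decay, on data that a two-layer network with $k$ units separates with margin $\gamma$. The objective can have non-global local minima. Nevertheless, *every* local minimum that fits the data and has $k$ unused first-layer units has test error $O_\gamma(\log n/\sqrt n)$. The bound does not depend on the input dimension, the widths, the regularization strength or the optimizer. For leaky ReLU, its dependence on $\gamma$ is that of a linear classifier. Depth three is the limit: at every larger depth, a linearly separable feature-noise model has local minima of the same kind that fit the data and predict at chance level, however wide the network is.

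## 1 Introduction

Two optimizers that both reach zero training error can return classifiers of very different quality. The best known example is the gap between Adam and gradient descent (GD) in image classification (Wilson et al., 2017). One might hope that weight decay removes such gaps, because it gives all optimizers the same preference among the networks that fit the data.

Zou, Cao, Li and Gu (2021) showed that this hope can fail. For a two-layer convolutional network with activation $\max\{z,0\}^q$, $q\ge3$, GD learns the feature while Adam memorizes noise, and weight decay preserves both outcomes. They also observed that a convex loss with weight decay has a unique minimizer, and concluded that the gap is tied to nonconvexity. Practical networks are all nonconvex, so this leaves a basic question open.

> *For which nonconvex networks does weight decay guarantee generalization, whichever local minimum the optimizer selects?*

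The known answer covers wide two-layer ReLU networks, whose training problem is a convex program in disguise. That argument stops at depth two. In a network of depth $L$, a new path with weights of size $\epsilon$ costs order $\epsilon^2$ in weight decay and changes the output by order $\epsilon^L$. For $L\ge3$, growing a better classifier from zero beside the current one therefore increases the objective at first.

We determine the depths at which such a guarantee holds. Our contributions are the following.

- **Three layers.** Every local minimum that fits the data and has enough unused units has normalized margin at least $c(\gamma)/\log n$, and hence generalizes. The data are arbitrary apart from the margin assumption, and the first layer may be convolutional. In wide networks, the same holds at every fitting point from which no continuous descent is possible.
- **Non-global minima.** The result does not come from hidden convexity. Non-global local minima that fit the data exist at depth three, and the guarantee covers them.
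- **Four or more layers.** On a version of the data model of Zou et al., all global minimizers generalize, but there are local minima with zero training error and test error about $1/2$. Continuous descent cannot escape them at any width.

These results concern the points at which optimization can end. We do not analyze the trajectory of Adam or GD from a random initialization.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[z]_+=\max\{z,0\}$. The letter $C$ denotes an absolute constant. Depth counts weight matrices, so a three-layer network has two hidden layers.

## 2 Related Work

**Generalization gaps between optimizers.** Tang et al. (2025) extended the analysis of Zou et al. (2021) to mini-batch Adam and AdamW. The implicit bias of Adam has been characterized for linear models (Zhang et al., 2024) and smooth homogeneous networks (Gronich and Vardi, 2026). These works follow specific algorithms, whereas we bound the worst outcome available to any algorithm that reaches a local minimum.

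**Landscapes with weight decay.** Testing optimality by inserting a unit goes back to convex neural networks (Bengio et al., 2005; Bach, 2017). Haeffele and Vidal (2017) proved that a local minimum with an unused parallel subnetwork is global, provided the regularizer has the same degree of homogeneity as the network. For weight decay this means depth two. We borrow their unused-unit condition and their method of freeing units in wide networks. Wang et al. (2022) and Boursier et al. (2026) study the two-layer landscape further. At larger depth, weight decay makes the origin a local minimum even for linear networks (Ziyin et al., 2022), and it favors low-rank bottlenecks (Jacot, 2023). Our counterexample uses such a bottleneck.

**Margins of trained networks.** Wei et al. (2019) proved margin guarantees at every depth, but for global minimizers. Gradient flow approaches KKT points of the margin problem (Lyu and Li, 2020), which can be arbitrarily suboptimal (Vardi et al., 2022). Generalization of all KKT points is known for two-layer networks on special data (Safran et al., 2022; Frei et al., 2023). To our knowledge, no earlier margin guarantee covers the non-global local minima of standard three-layer ReLU networks on general separable data. One ingredient of our proof, perturbing hidden units in the direction of their output weights, comes from the two-layer analyses of Brutzkus et al. (2018) and Ji and Telgarsky (2020).

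## 3 Problem Setup and Preliminaries

**Data model.** An input $x=(x^{(1)},\dots,x^{(P)})$ consists of $P\ge1$ patches in the unit ball of $\mathbb R^d$. We write $\bar x$ for their mean. The sample is $\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$. The activation is $\sigma(z)=\max\{z,\zeta z\}$, which is ReLU for $\zeta=0$ and leaky ReLU for $0<\zeta<1$.

**Definition 3.1 (Separability).** Let $0<\gamma\le1$. The sample is $(\gamma,k)$-*separable* if there is a function
$$g(x)=\omega_0+\sum_{j=1}^k\frac{\omega_j}{P}\sum_{p=1}^P\sigma\big(\langle u_j,x^{(p)}\rangle+b'_j\big),\qquad \|u_j\|\le1,\quad\sum_{j=1}^k|\omega_j|\le1,$$
such that $y_ig(x_i)\ge\gamma$ for all $i$.

If the $\bar x_i$ are linearly separable with margin $\gamma$, one can take $k=1$ and $b'_1=1$. Our negative result uses the following distribution. It is the model of Zou et al. with normalized noise and without feature noise.

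**Definition 3.2 (Feature-noise distribution).** Let $v$ be the first basis vector and let $y$ be a uniform sign. Choose $s$ of the other $d-1$ coordinates uniformly, and let $\xi$ be a uniform unit vector supported on them. The input is either the pair of patches $yv,\xi$, in any order, or the single patch $(yv+\xi)/2$.

Our results hold for both versions. In both, $\bar x=(yv+\xi)/2$, so every sample is $(1/2,1)$-separable.

**Network model.** A network of depth $L$, with parameters $\theta=(W_l,b_l)_{l\le L}$ and hidden widths $m_1,\dots,m_{L-1}$, computes
$$h_1(x)=\frac1P\sum_{p=1}^P\sigma(W_1x^{(p)}+b_1),\qquad h_l=\sigma(W_lh_{l-1}+b_l),\qquad F=W_Lh_{L-1}+b_L\in\mathbb R.$$
For $P=1$ the network is fully connected. For $P>1$ its first layer is convolutional with average pooling.

**Training objective.** With $\ell(z)=\log(1+e^{-z})$ and $\lambda>0$, let
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell\big(y_iF(x_i)\big)+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2.$$
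Biases are not penalized. Put
$$z_i=y_iF(x_i),\qquad z_{\min}=\min_iz_i,\qquad \Pi(\theta)=\prod_l\|W_l\|_F.$$
The *normalized margin* is $z_{\min}/\Pi(\theta)$. We say that $\theta$ *fits* the data if $z_{\min}\ge1$.

**Training outcomes.** A hidden unit is *idle* if its incoming weights, bias and outgoing weights are zero. A point $\theta$ is a *trap* if $\mathcal L$ is constant on every continuous path from $\theta$ along which $\mathcal L$ is nonincreasing.

**Definition 3.3 (Terminal point).** For a $(\gamma,k)$-separable sample, $\theta$ is *terminal* if at least one of the following holds.

1. It is a local minimum of $\mathcal L$ with at least $k$ idle first-layer units.
2. It is a trap and $m_1\ge n^2+k$.

Both conditions say that optimization has stopped although the first layer has spare capacity.

## 4 Main Results

Let $N(r)$ be the least integer with the following property: for every first layer with $\|W_1\|_F\le1$, the sample can be partitioned into at most $N(r)$ cells, on each of which $h_1$ has diameter at most $r$. Lemma 5.4 shows that $N(r)\le\exp(C/r^2)$ for every sample.

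**Theorem 4.1 (Three layers).** *Let $L=3$, with any widths and any $\lambda>0$. Suppose the sample is $(\gamma,k)$-separable and $N(\gamma/8)\le N$. Set*
$$\Lambda=\frac{80N}{\gamma^2}\ \text{ for ReLU},\qquad \Lambda=\frac5{4\zeta\gamma}\ \text{ for leaky ReLU}.$$

- *The margin is large: every terminal point that fits the data satisfies*
$$\Pi(\theta)\le\Lambda\,(z_{\min}+\log3n).\tag{4.1}$$
*In particular, its normalized margin is at least $1/(2\Lambda\log3n)$.*
- *The test error is small: fix $\gamma,k,N$, and draw the sample i.i.d. from a distribution $\mathcal D$. With probability at least $1-\delta$, if the assumptions above hold, then all terminal points that fit the data satisfy*
$$\mathbb P_{\mathcal D}\big[yF(x)\le0\big]\le\frac{84\Lambda\log3n}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

The theorem holds for arbitrarily small $\lambda$, where the penalty alone gives no useful control of the weights. For leaky ReLU, $\tilde O((\zeta\gamma)^{-2})$ samples suffice for any fixed test error. For ReLU, $\Lambda$ is at most $\exp(C/\gamma^2)$, and it is polynomial in $1/\gamma$ for clustered data with orthogonal noise (Lemma 5.4).

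The data of Zou et al., with feature noise of strength $\alpha=o(1)$, are $((1-\alpha)/2,1)$-separable, apart from the negligible event that a noise patch has norm above one. So the memorizing solutions that persist in their architecture have no counterpart among the fitting terminal points of a three-layer ReLU network.

For fully connected networks, the two-layer benchmark can be replaced by a network of any depth.

**Corollary 4.2.** *Let $P=1$ and fix the activation. For every $\gamma_0>0$ there are $\gamma,c>0$ and $k$, depending only on $\gamma_0$, with the following property. If some network of any depth has normalized margin at least $\gamma_0$, then the sample is $(\gamma,k)$-separable, and every fitting terminal point of a three-layer network has normalized margin at least $c/\log3n$.*

Thus, if one optimizer finds a constant margin, no other optimizer can terminate at a fitting network with polynomially small margin. This holds even though the two may reach different objective values.

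**Proposition 4.3 (Non-global minima).** *There is a linearly separable sample of three points in the plane such that, for all small $\lambda$, every three-layer ReLU network with widths at least two has a fitting terminal point that is not a global minimizer.*

One more layer destroys the guarantee.

**Theorem 4.4 (Four or more layers).** *Consider ReLU networks of depth $L\ge4$, with any hidden widths at least two. Let $n\ge200$, $d>s^2n^3$ and $0<\lambda\le1/(Ln^2)$, and draw the sample from Definition 3.2. With probability at least $1-1/n$, the following hold.*

- *Global minimizers exist, and all of them fit the data and have test error at most $1/n^2$.*
- *There is a point $\theta^*$ that is both a local minimum and a trap, and has only one non-idle first-layer unit. It fits the data and has test error at least $1/2-1/n^2$.*
- *Every point joined to $\theta^*$ by a continuous path in $\{\mathcal L\le\mathcal L(\theta^*)\}$ also fits the data and has test error at least $1/2-1/n^2$.*

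The point $\theta^*$ is terminal, and the margin of the data is $\gamma=1/2$. Hence at depth four or more, no sample size depending only on $\gamma$ makes all fitting terminal points generalize. The failure does not rely on sparse or exactly orthogonal noise.

**Proposition 4.5 (Dense noise).** *Fix $n$, $L$, the widths and $\lambda$ as in Theorem 4.4, and let $d\to\infty$ with any $1\le s\le d-1$. For large $d$, with probability at least $1-1/n$, some local minimum is a trap, fits the data, and has test error at least $1/2-o(1)$.*

## 5 Proof Outline of the Main Results

This section states the key lemmas. Complete proofs are in the appendices.

### 5.1 Proof sketch for three layers

Write $a_r$ for the entries of $W_3$. Weight the examples by their loss derivatives:
$$\nu_i=\frac{|\ell'(z_i)|}n,\qquad \mu_i=\frac{\nu_i}{\|\nu\|_1},\qquad \bar z=\sum_i\mu_iz_i.$$

**Lemma 5.1 (Balance).** *At a local minimum or a trap, row $r$ of $W_2$ has norm $|a_r|$, and the three weight matrices have a common Frobenius norm $\rho$. Moreover, $\sum_i\mu_iy_i=0$ and $\|\nu\|_1\bar z=\lambda\rho^2$.*

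**Lemma 5.2 (Freeing units).** *If $\theta$ is a trap and $m_1\ge n^2+k$, there is a trap with $k$ idle first-layer units, the same training outputs and the same $\rho$.*

At a fitting point as in Lemma 5.1, $F$ takes both signs, so $\rho>0$. Define
$$\kappa=\frac{\bar z}{\rho^3},\qquad \alpha_r=\frac{a_r^2}{\rho^2},\qquad p_r=\sum_i\mu_is_{ri}.$$
Here $s_{ri}=1$ if second-layer unit $r$ has strictly positive preactivation on $x_i$, and $s_{ri}=\zeta$ otherwise. The number $\kappa$ is an average normalized margin, and $\sum_r\alpha_r=1$.

Instead of building a new path to the output, we compute the separator $g$ with the idle units and send it through the *existing* second layer. Gain and cost then have the same order. Since $\sigma$ is monotone, the signs can be chosen so that no example loses margin.

**Lemma 5.3 (Small margin forces rare activity).** *At a fitting local minimum or trap with $k$ idle first-layer units,*
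$$\sum_r\alpha_rp_r^2\le\kappa^2/\gamma^2.$$

For leaky ReLU this gives $\kappa\ge\zeta\gamma$. For ReLU, it says that a network with small margin must resemble a lookup table, with each second-layer unit active on a set of small $\mu$-mass. A large lookup table needs many well separated first-layer representations, and the Frobenius norm rules this out.

**Lemma 5.4 (Few distinguishable representations).** *For every sample, $N(r)\le\exp(C/r^2)$. Suppose further that each $x_i$ is one of $K$ templates plus patchwise perturbations $\xi_i^{(p)}$, with $P^{-1}\sum_{i,p}\xi_i^{(p)}\xi_i^{(p)\top}\preceq GI$. Then $N(r)\le K+4G/r^2$.*

Together, these lemmas show that a network with small $\kappa$ is nearly constant on cells that carry most of the mass of $\mu$. This is incompatible with fitting the data.

### 5.2 Proof sketch for four or more layers

Split the positive examples into nonempty groups $I_1,I_2$, and let $I_0\neq\emptyset$ be the negative examples. The bad network maps the inputs to a line, with $I_1$ on the right, $I_2$ on the left and $I_0$ between them. It then applies a V-shaped function. Adding the true feature to the position on this line helps one positive group and hurts the other.

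The difficulty is to exclude *all* other perturbations of an arbitrarily wide, nonsmooth network. We do this with a comparison inequality.

For a pair $\pi=(i,j)$ in $(I_1\times I_0)\cup(I_0\times I_2)$, write $\Delta_\pi h=h(x_i)-h(x_j)$. Let $\Omega_{l_0}$ be the closed set of parameters such that, for all pairs $\pi,\pi'$,
$$\langle\Delta_\pi h_{l_0},\Delta_{\pi'}h_{l_0}\rangle\ge0,\qquad
\langle\Delta_\pi h_{L-2},\Delta_{\pi'}h_{L-2}\rangle\ge\tfrac12\|\Delta_\pi h_{L-2}\|\,\|\Delta_{\pi'}h_{L-2}\|.\tag{5.1}$$
We mainly use $l_0=1$. When $P=1$ we also allow $l_0=0$, with $h_0(x)=x$.

**Lemma 5.5 (Comparison with a V).** *Let $\zeta=0$, $L\ge l_0+3$ and $\theta\in\Omega_{l_0}$. There are a vector $e$ with $\|e\|\le1$, slopes $S_1,S_2\ge0$ with $S_1+S_2\le\prod_{l>l_0}\|W_l\|_F$, and intercepts $\beta_1,\beta_2$ with the following property. Put $t_i=\langle e,h_{l_0}(x_i)\rangle$ and*
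$$V_i=\begin{cases}S_1t_i+\beta_1,&i\in I_1,\\-S_2t_i+\beta_2,&i\in I_2,\\ \max\{S_1t_i+\beta_1,\,-S_2t_i+\beta_2\},&i\in I_0.\end{cases}\tag{5.2}$$
*Then $y_iV_i\ge y_iF(x_i)$ for all $i$.*

With $l_0=1$ this requires $L\ge4$, which is where the threshold arises. The lemma leads to the reduced objective
$$J(w,S,\beta)=\frac1n\sum_i\ell(y_iV_i)+\frac{\lambda L}2\big((S_1+S_2)\|w\|\big)^{2/L},$$
where $S_1,S_2\ge0$ and $V_i$ is given by (5.2) with $t_i=\langle w,\bar x_i\rangle$.

For the next two lemmas, assume the setting of Theorem 4.4 and the event
$$\mathcal E=\{v,\xi_1,\dots,\xi_n\text{ are orthonormal and each class has at least }n/3\text{ examples}\}.$$
Choose $I_1,I_2$ with sizes differing by at most one. Let $x_\pm$ be the inputs with label $\pm1$ and with $\xi$ replaced by $0$.

**Lemma 5.6 (The best V ignores the feature).** *The minimum $J^*$ of $J$ is attained, and $J^*<\ell(1)/n$. At every minimizer, $S_1,S_2>0$, and $t_i$ takes constant values $t^1>t^0>t^2$ on $I_1,I_0,I_2$. The two lines in (5.2) have a common value $-M<-1$ at $t^0$, and*
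$$(S_1+S_2)\,\big|\langle w,v/2\rangle-t^0\big|\le M/2.$$

**Lemma 5.7 (Rigidity).** *The minimum of $\mathcal L$ on $\Omega_1$ is $J^*$, and it is attained with one non-idle first-layer unit. Every minimizer satisfies (5.1) strictly, has $z_{\min}>1$ and $F(x_+)<-1/2$, and has the rows of $W_1$ in $\operatorname{span}(v,\xi_1,\dots,\xi_n)$.*

All constrained minimizers thus lie in the interior of $\Omega_1$. They are therefore local minima and traps of the unconstrained objective.

## 6 Conclusion and Future Work

Nonconvexity alone does not allow an optimizer to select a local minimum that generalizes badly. With spare first-layer capacity, weight decay makes every fitting local minimum of a three-layer network generalize. From depth four on, it does not.

Three questions remain. First, we do not know whether the exponential dependence on $1/\gamma$ is necessary for ReLU. Second, we do not know which optimizers reach the traps of Theorem 4.4 from a random initialization. Third, those traps use ReLU, unpenalized biases and a dimension that grows with $n$. Other choices might restore the guarantee at larger depth.

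## Appendix A. Proof of Theorem 4.1: Three Layers

### A.1 Optimality conditions

Along each curve used in Lemmas 5.1 and 5.3, $\mathcal L$ is continuously differentiable on an initial interval. A negative initial derivative would give a strictly decreasing path. This is impossible at a local minimum and at a trap.

**Proof of Lemma 5.1.** Multiply the incoming weights and bias of second-layer unit $r$ by $u$, and divide $a_r$ by $u$. The function $F$ is unchanged. Differentiating the penalty at $u=1$ shows that row $r$ of $W_2$ has norm $|a_r|$. Similarly, multiplying $(W_1,b_1)$ by $u$ and dividing $W_2$ by $u$ gives $\|W_1\|_F=\|W_2\|_F$.

Differentiating in $b_3$ gives $\sum_i\nu_iy_i=0$. Scaling $(W_3,b_3)$ gives $\sum_i\nu_iz_i=\lambda\rho^2$. ∎

**Proof of Lemma 5.2.** The endpoint of a path from a trap with constant objective is again a trap. At any trap, the rows of $W_2$ lie in the span of the $h_1(x_i)$, since shrinking an orthogonal component would decrease $\mathcal L$. Hence $W_2$ has rank at most $n$.

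Let $M_j$ be the outer product of column $j$ of $W_2$ with $(h_{1,j}(x_i))_{i\le n}$. These matrices lie in a space of dimension at most $n^2$. If more than $n^2$ units have a nonzero weight, there is a relation $\sum_jc_jM_j=0$ among those units with $\min_jc_j=-1$.

Multiply all parameters attached to unit $j$ by $\sqrt{1+uc_j}$. The second-layer preactivations on the sample do not change, and the penalty is affine in $u$. Small $u$ of either sign is allowed, so the penalty must be constant. At $u=1$, one more unit is idle.

Repeat until at most $n^2$ units have nonzero weights, and then move the biases of all other first-layer units to zero. By Lemma 5.1 the penalty equals $3\lambda\rho^2/2$ at both ends, so $\rho$ is unchanged. ∎

**Proof of Lemma 5.3.** Let $D=(\sum_ra_r^2p_r^2)^{1/2}$. We may assume $D>0$. Define the unit vector $c$ by $c_r=a_rp_r/D$.

Take $g$ from Definition 3.1. For $\epsilon\ge0$, give the $j$-th idle unit the incoming parameters $\sqrt{\epsilon|\omega_j|}\,(u_j,b'_j)$ and the outgoing weights $\sqrt{\epsilon|\omega_j|}\operatorname{sgn}(\omega_j)\,c$. Also add $\epsilon\omega_0c$ to $b_2$. The penalty grows linearly in $\epsilon$, by at most $\lambda\epsilon$. The second-layer preactivation changes by $\epsilon g(x)c$.

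For small $\epsilon$, each $z_i$ is affine in $\epsilon$, with slope
$$\sum_ra_rc_r\,s'_{ri}\,y_ig(x_i).$$
Here $s'_{ri}$ is a one-sided slope of $\sigma$, so $s'_{ri}\ge s_{ri}$. Since $a_rc_r\ge0$ and $y_ig(x_i)\ge\gamma$, the initial derivative of $\mathcal L$ is at most
$$\lambda-\gamma\|\nu\|_1\sum_ra_rc_rp_r=\lambda-\gamma\|\nu\|_1D.$$
This must be nonnegative. By Lemma 5.1, $D/\rho\le\lambda/(\gamma\rho\|\nu\|_1)=\kappa/\gamma$. ∎

### A.2 The margin bound

**Proof of Lemma 5.4.** The Gaussian width of a set $T$ is $\mathbb E\sup_{u\in T}\langle\chi,u\rangle$, where $\chi$ is a standard Gaussian vector. We use two standard facts (Vershynin, 2018, Chapter 7). By the Sudakov–Fernique inequality, a 1-Lipschitz map does not increase Gaussian width. By Sudakov's minoration, a set of width at most one can be covered by $\exp(C/r^2)$ balls of radius $r/2$.

The set $\{W_1u:\|u\|\le1\}$ has width $\mathbb E\|W_1^\top\chi\|\le\|W_1\|_F\le1$. So its image under $\sigma(\cdot+b_1)$ has width at most one, and so does the convex hull of that image. The hull contains every $h_1(x_i)$, which proves the first claim.

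For the second claim, let $\tilde x_i$ be the template of $x_i$. Then
$$\sum_i\|h_1(x_i)-h_1(\tilde x_i)\|^2\le\frac1P\sum_{i,p}\|W_1\xi_i^{(p)}\|^2\le G.$$
At most $4G/r^2$ of these distances exceed $r/2$. Give each such example its own cell, and group the others by template. ∎

**Proof of (4.1).** By Lemma 5.2 we may assume that there are $k$ idle units. Put $Z=z_{\min}+\log3n$. We have
$$\mu_i\le\frac{\nu_i}{\max_j\nu_j}=\frac{1+e^{z_{\min}}}{1+e^{z_i}}\le2e^{z_{\min}-z_i}.$$
Using $ue^{-u}\le1/e$, we obtain
$$\sum_i\mu_i[z_i-Z]_+\le\frac2{3e}<\frac14,\qquad\text{and so}\qquad1\le\bar z\le\frac54Z.\tag{A.1}$$

For leaky ReLU, $p_r\ge\zeta$. Lemma 5.3 gives $\bar z/\rho^3\ge\zeta\gamma$, and (4.1) follows from (A.1).

Now let $\zeta=0$, so that $p_r$ is the $\mu$-mass of the examples on which unit $r$ is strictly active. For $a_r\ne0$, define
$$\psi_r(i)=\frac{h_{2,r}(x_i)-\min_jh_{2,r}(x_j)}{|a_r|\rho}.$$
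By Lemma 5.1,
$$|\psi_r(i)-\psi_r(j)|\le\|h_1(x_i)-h_1(x_j)\|/\rho\le2.$$
Thus $0\le\psi_r\le2$, and $\psi_r$ vanishes wherever unit $r$ is not strictly active. For some constant $b$,
$$f_i:=F(x_i)/\rho^3=b+\sum_r\operatorname{sgn}(a_r)\,\alpha_r\psi_r(i).$$

*Step 1: $f$ is nearly constant on heavy cells.* Partition the sample into at most $N$ cells on which $h_1/\rho$ has diameter at most $\gamma/8$. Call a cell heavy if its $\mu$-mass is at least $p_*=16\kappa/\gamma^2$. Let $H$ be the union of the heavy cells, and let $\eta=1-\mu(H)$. Then
$$\eta\le Np_*=16N\kappa/\gamma^2.\tag{A.2}$$

If $p_r<p_*$, every heavy cell contains an example on which unit $r$ is not strictly active. Hence $\psi_r\le\gamma/8$ on $H$, and $\sum_{i\in H}\mu_i\psi_r(i)\le\gamma p_r/8$. If $p_r\ge p_*$, the same sum is at most $2p_r\le2p_r^2/p_*$. By Lemma 5.3 and Cauchy–Schwarz,
$$\sum_{i\in H}\mu_i|f_i-b|\le\frac\gamma8\sum_r\alpha_rp_r+\frac2{p_*}\sum_r\alpha_rp_r^2\le\frac\kappa8+\frac\kappa8=\frac\kappa4.\tag{A.3}$$

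*Step 2: the other cells have substantial mass.* We claim that $\eta\ge\bar z/(5Z)$. If $\eta>1/4$, this follows from (A.1), so suppose $\eta\le1/4$.

Each class has $\mu$-mass $1/2$ by Lemma 5.1. Choose a class $y$ with $yb\le0$. It has mass at least $1/4$ inside $H$, and on it $|f_i-b|\ge y(f_i-b)\ge|b|$. So (A.3) gives $|b|\le\kappa$. Using $\sum_i\mu_iy_i=0$ and (A.3) again,
$$\kappa=\sum_i\mu_iy_i(f_i-b)\le\frac\kappa4+\eta|b|+\frac1{\rho^3}\sum_{i\notin H}\mu_iz_i.$$
Therefore $\sum_{i\notin H}\mu_iz_i\ge\bar z/2$. By (A.1), this sum is at most $\eta Z+1/4\le\eta Z+\bar z/4$. So $\eta\ge\bar z/(4Z)$, which proves the claim.

Combining the claim with (A.2) gives
$$\frac{\bar z}{5Z}\le\frac{16N\bar z}{\gamma^2\rho^3}.$$
That is, $\Pi(\theta)=\rho^3\le80NZ/\gamma^2$.

For either activation, the bound on the normalized margin follows from $Z\le2z_{\min}\log3n$. ∎

### A.3 The test error

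We first note that biases can be truncated. Suppose the inputs to a unit have norm at most $R$, its weight vector is $u$, and its bias has magnitude greater than $R\|u\|$. The unit is then affine on those inputs. Clipping the bias to magnitude $R\|u\|$ shifts its output by a constant, which the next layer's biases can absorb. Doing this layer by layer preserves the weights, the function $F$ and all differences $h_l(x)-h_l(x')$.

Rescale a fitting terminal point so that it computes $F/\rho^3$ with weight matrices of Frobenius norm one, and truncate its biases. The matrices $[W_1,b_1]$ and $[W_2,b_2/2]$ then have Frobenius norm at most $\sqrt2$. They act on $(x^{(p)},1)$ and $(h_1,2)$ respectively, and $\|h_1\|\le2$, $\|h_2\|\le4$. Since $F$ takes both signs, $|b_3|\le4$.

Let $\varepsilon_i$ be independent uniform signs. Lemma 1 of Golowich et al. (2018) gives, for any class of maps $\phi$,
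$$\mathbb E\sup_{\phi,\ \|W\|_F\le R}\Big\|\sum_i\varepsilon_i\sigma(W\phi(x_i))\Big\|\le2R\ \mathbb E\sup_\phi\Big\|\sum_i\varepsilon_i\phi(x_i)\Big\|.$$
Applying this to each patch and averaging gives $\mathbb E\sup\|\sum_i\varepsilon_ih_1(x_i)\|\le4\sqrt n$. A second application gives $\mathbb E\sup\|\sum_i\varepsilon_ih_2(x_i)\|\le12\sqrt{2n}$. The rescaled networks therefore lie in a class with Rademacher complexity $\mathfrak R_n\le21/\sqrt n$.

The standard margin bound (Mohri et al., 2018, Theorem 5.8) says the following for any fixed $\kappa_0>0$. With probability at least $1-\delta$, every function in the class with training margin at least $\kappa_0$ has test error at most $2\mathfrak R_n/\kappa_0+\sqrt{\log(1/\delta)/(2n)}$. Taking $\kappa_0=1/(2\Lambda\log3n)$ completes the proof of Theorem 4.1. ∎

### A.4 Proof of Corollary 4.2

Dividing the given network by its value of $\Pi$ yields a function $G(x)=\Phi(Wx)$, where $\Phi$ is 1-Lipschitz, $\|W\|_F=1$ and $y_iG(x_i)\ge\gamma_0$. Let $j=\lceil16/\gamma_0^2\rceil$, and pad with zeros so that $d\ge j$. Let $Q$ project onto the top $j$ right singular vectors of $W$. The remaining singular values are at most $j^{-1/2}$, so $|G(x)-G(Qx)|\le\gamma_0/4$ on the unit ball.

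The 1-Lipschitz functions on the unit ball of $\mathbb R^j$ that vanish at $0$ form a compact set in the uniform norm. Two-layer networks are dense in the continuous functions on this ball (Leshno et al., 1993). So a finite list of two-layer networks, depending only on $\gamma_0$, approximates all these functions within $\gamma_0/4$.

Normalize the incoming weights of the listed networks to have norm at most one. Let $k$ bound their widths and let $B$ bound the $\ell_1$ norms of their output weights. Approximating $G(Qx)-G(0)$ shows that the sample is $(\gamma,k)$-separable with $\gamma=\min\{1,\gamma_0/(2B)\}$. Now apply Theorem 4.1 and Lemma 5.4. ∎

## Appendix B. Proof of Theorem 4.4: Four or More Layers

### B.1 Proof of Lemma 5.5

*Step 1: projection onto a line.* Write $W=W_{l_0+1}$ and $D_\pi=\Delta_\pi h_{l_0}$. Choose unit vectors $u_\pi$ with $\langle u_\pi,WD_\pi\rangle=\|WD_\pi\|$. For any weights $c_\pi\ge0$,
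$$\sum_\pi c_\pi\|WD_\pi\|\le\|W\|_F\Big\|\sum_\pi c_\pi u_\pi D_\pi^\top\Big\|_F\le\|W\|_F\Big\|\sum_\pi c_\pi D_\pi\Big\|.$$
The last step follows by expanding the squares and using $\langle D_\pi,D_{\pi'}\rangle\ge0$.

Apply the minimax theorem with $c$ in the simplex and $e$ in the unit ball. It gives a single $e$ such that $\|WD_\pi\|\le\|W\|_F\langle e,D_\pi\rangle$ for all $\pi$. Put $t=\langle e,h_{l_0}\rangle$ and $G=\prod_{l=l_0+1}^{L-2}\|W_l\|_F$. Since ReLU is 1-Lipschitz,
$$\|\Delta_\pi h_{L-2}\|\le G\,\Delta_\pi t.\tag{B.1}$$

*Step 2: the last two layers.* Write $h=h_{L-2}$ and $K=\|W_{L-1}\|_F\|W_L\|_F$. Let $w_r$ be the rows of $W_{L-1}$ and $a_r$ the entries of $W_L$. Take $i\in I_1$, $i'\in I_2$ and $j,j'\in I_0$ such that $U=h(x_i)-h(x_j)$ and $U'=h(x_{j'})-h(x_{i'})$ are nonzero. For suitable secant slopes $c_r,c'_r\in[0,1]$ of ReLU,
$$\frac{F(x_i)-F(x_j)}{\|U\|}+\frac{F(x_{i'})-F(x_{j'})}{\|U'\|}=\sum_ra_r\Big\langle w_r,\ c_r\frac U{\|U\|}-c'_r\frac{U'}{\|U'\|}\Big\rangle\le K.\tag{B.2}$$
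To see the inequality, note that the norm of $c_rU/\|U\|-c'_rU'/\|U'\|$ is convex in $(c_r,c'_r)$. By (5.1), it is at most one at all four corners of the unit square. Finally, $\sum_r|a_r|\|w_r\|\le K$.

For $m=1,2$, let $K_m$ be the least nonnegative number such that
$$F(x_i)-F(x_j)\le K_m\|h(x_i)-h(x_j)\|\qquad(i\in I_m,\ j\in I_0).\tag{B.3}$$
Each $K_m$ is at most $K$, because $F$ is $K$-Lipschitz in $h$. If both are positive, (B.2) bounds their sum. So $K_1+K_2\le K$ in every case.

Set $S_m=K_mG$ and
$$\beta_1=\min_{j\in I_0}\big(F(x_j)-S_1t_j\big),\qquad\beta_2=\min_{j\in I_0}\big(F(x_j)+S_2t_j\big).$$
By (B.1) and (B.3), $F(x_i)\le V_i$ on $I_1\cup I_2$. By the choice of intercepts, $F(x_j)\ge V_j$ on $I_0$. ∎

### B.2 Proof of Lemma 5.6

*Existence.* By rescaling the slopes we may restrict to $\|w\|=1$. On a sublevel set of $J$, the penalty then bounds the slopes and the loss bounds the intercepts. So a minimizer exists.

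Consider $w=2\sum_{I_1}\xi_i-2\sum_{I_2}\xi_i$, with both slopes equal to $2\log8n$ and both intercepts equal to $-\log8n$. All margins equal $\log8n$, so
$$J^*\le\frac1{8n}+\frac{(8\sqrt n\log8n)^{1/2}}{2n^2}\le\frac1{4n}<\frac{\ell(1)}n.$$
Hence $y_iV_i>1$ for all $i$ at every minimizer. This forces $S_1,S_2>0$, and it places $I_1$ strictly to the right of $I_0$ and $I_2$ strictly to the left.

*Symmetry.* For fixed slopes and intercepts, the loss is convex in $w$ and invariant under permutations of the $\xi_i$ within groups. The penalty is strictly increasing in $\|w\|$. By projecting and averaging, a minimizing $w$ lies in $\operatorname{span}(v,\xi_1,\dots,\xi_n)$ and is invariant under these permutations. So $t_i$ is constant on each group.

The two lines meet at $t^0$, since otherwise raising the lower one would decrease the loss. Their common value $-M$ is less than $-1$.

*Stationarity.* Let $n_m=|I_m|$, and use the free coordinates $M$ and
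$$q_1=t^1-t^0,\quad q_2=t^0-t^2,\quad\tau=\langle w,v/2\rangle-t^0,\quad\tau'=-\langle w,v/2\rangle-t^0,\quad u_m=S_mq_m.$$
The three margins are $u_1-M$, $u_2-M$ and $M$, so $u_1,u_2>2$. Also $S_1+S_2=u_1/q_1+u_2/q_2$ and
$$\|w\|^2=(\tau-\tau')^2+4n_0\tau'^2+4n_1(q_1-\tau)^2+4n_2(q_2+\tau)^2.$$

Exchanging $I_1$ with $I_2$ and negating $w$ if necessary, assume $\tau\ge0$. Put $X_1=n_1(q_1-\tau)$ and $X_2=n_2(q_2+\tau)$. Differentiating in $\tau'$ and $\tau$ gives $\tau'=\tau/(1+4n_0)$ and $X_1-X_2=(\tau-\tau')/4\ge0$. Differentiating in $q_m$ shows that $X_m$ is a positive multiple of $u_m/q_m^2$, with the same factor for $m=1,2$. Hence
$$X_1\ge X_2>0,\qquad u_1/u_2\ge(q_1/q_2)^2.\tag{B.4}$$
Differentiating in $u_1$, $u_2$ and $M$ gives
$$R:=\frac{n_1q_1}{n_2q_2}=\frac{|\ell'(u_2-M)|}{|\ell'(u_1-M)|},\qquad\sum_{m=1,2}n_m|\ell'(u_m-M)|=n_0|\ell'(M)|.\tag{B.5}$$

*The offset $\tau$ is small.* Since $n_1q_1\ge X_1\ge X_2\ge n_2q_2$,
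$$R\ge\frac{X_2}{n_2q_2}=1+\frac\tau{q_2},\qquad R\ge\frac{n_1q_1}{X_1}\ge1+\frac\tau{q_1}.$$
In particular $R\ge1$, so $u_1\ge u_2$ by (B.5).

On $[0,\infty)$, the function $\log|\ell'|$ has slope at most $-1/2$. Also $n_1,n_2\ge33$, so $|\log(n_1/n_2)|\le1/33$. Using (B.5), then $u_2>2$, then (B.4),
$$\log R\ge\frac{u_1-u_2}2\ge\log\frac{u_1}{u_2}\ge2\log\frac{q_1}{q_2}\ge2\log R-\frac2{33}.$$
Thus $\log R\le2/33$. It follows that $\tau/q_m\le R-1<0.063$ and $u_1-u_2\le4/33$.

Since $n_1+n_2\le2n_0$, the second identity in (B.5) gives $|\ell'(u_2-M)|\ge|\ell'(M)|/2$. So $u_2\le2M+2\log2$, and therefore $u_1+u_2<7M$. We conclude that
$$(S_1+S_2)\tau\le0.063\,(u_1+u_2)\le M/2.\qquad∎$$

### B.3 Proof of Lemma 5.7

*Lower bound.* Let $\theta\in\Omega_1$, and take $t=\langle e,h_1\rangle$ from Lemma 5.5. In both versions of Definition 3.2,
$$\|h_1(x_+)-h_1(x_-)\|\le\|W_1v\|,\qquad2\|h_1(x_i)-h_1(x_{y_i})\|\le\|W_1\xi_i\|,\tag{B.6}$$
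where $x_{y_i}$ means $x_+$ or $x_-$ according to the label. Define $w\in\operatorname{span}(v,\xi_1,\dots,\xi_n)$ by
$$\langle w,v\rangle=t(x_+)-t(x_-),\qquad\langle w,\xi_i\rangle=2\big(t(x_i)-t(x_{y_i})\big).$$
Then $t(x)-\langle w,\bar x\rangle$ takes one constant value on the training inputs and on $x_\pm$. By (B.6) and orthonormality,
$$\|w\|^2\le\|W_1v\|^2+\sum_i\|W_1\xi_i\|^2\le\|W_1\|_F^2.\tag{B.7}$$
Absorb the constant into the intercepts. The AM–GM inequality gives
$$\sum_l\|W_l\|_F^2\ge L\,\Pi(\theta)^{2/L}\ge L\big((S_1+S_2)\|w\|\big)^{2/L}.$$
Together with Lemma 5.5, this yields $\mathcal L(\theta)\ge J(w,S,\beta)\ge J^*$.

*Attainment.* Take a minimizer of $J$, and let $\rho=((S_1+S_2)\|w\|)^{1/L}$. Build a network $\theta^*$ as follows, leaving all other units idle.

- Layer 1 has one unit with weights $\rho w/\|w\|$ and bias $\rho$. This unit is affine in $\bar x$.
- Layers $2,\dots,L-2$ each have one unit with weight $\rho$ and bias $0$.
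- Layer $L-1$ has two units with incoming weights $\rho_1,-\rho_2$ and outgoing weights $\rho_1,\rho_2$, where $\rho_m=\rho\sqrt{S_m/(S_1+S_2)}$.

Choose the remaining biases so that
$$F(x)=-M+S_1[\langle w,\bar x\rangle-t^0]_++S_2[t^0-\langle w,\bar x\rangle]_+.$$
Every weight matrix has Frobenius norm $\rho$, so $\mathcal L(\theta^*)=J^*$. In each layer $l\le L-2$, the $\Delta_\pi h_l$ are positive multiples of one vector. So $\theta^*\in\Omega_1$.

*Equality case.* Let $\theta\in\Omega_1$ have $\mathcal L(\theta)=J^*$. The associated $(w,S,\beta)$ minimizes $J$, so Lemma 5.6 applies to it. Every inequality in the lower bound is tight:
$$F(x_i)=V_i,\qquad\|w\|=\|W_1\|_F>0,\qquad S_1+S_2=\prod_{l\ge2}\|W_l\|_F.$$
In particular $z_{\min}>1$.

Equality in (B.7) puts the rows of $W_1$ in the stated span. It also forces $\|e\|=1$ and makes each difference in (B.6) a multiple of $e$. Hence
$$h_1(x)-h_1(x')=\big(t(x)-t(x')\big)e$$
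whenever $x,x'$ are training inputs or $x_\pm$.

Since $F(x_i)=V_i$ and the two lines meet at $t^0$, both (B.1) and (B.3) are tight for every pair. Thus $\|\Delta_\pi h_{L-2}\|=G\|\Delta_\pi h_1\|>0$. It follows that no ReLU in layers $2,\dots,L-2$ shortens a coordinate of these differences. ReLU is monotone, so $\Delta_\pi h_l=W_l\Delta_\pi h_{l-1}$ in those layers. Therefore
$$\Delta_\pi h_1=(\Delta_\pi t)\,e,\qquad\Delta_\pi h_{L-2}=(\Delta_\pi t)\,W_{L-2}\cdots W_2\,e\ne0,$$
with $\Delta_\pi t>0$. So (5.1) holds strictly.

Finally, for $j\in I_0$, Lemma 5.6 gives
$$F(x_+)\le F(x_j)+(S_1+S_2)\|h_1(x_+)-h_1(x_j)\|\le-M+\frac M2<-\frac12.\qquad∎$$

### B.4 Completing the proof of Theorem 4.4

Two noise supports intersect with probability at most $s^2/(d-1)\le n^{-3}$. By a union bound and Hoeffding's inequality, $\mathcal E$ fails with probability at most $1/(2n)+2e^{-n/18}\le1/n$.

A fresh noise vector is orthogonal to $v$ and all $\xi_i$ with probability at least $1-n^{-2}$. In that case, any network with the rows of $W_1$ in $\operatorname{span}(v,\xi_1,\dots,\xi_n)$ gives the test input the same output as the noiseless input with the same label.

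*The trap.* Let $\mathcal M$ be the closed set of minimizers of $\mathcal L$ on $\Omega_1$. By Lemma 5.7, it lies in the interior of $\Omega_1$, so its points are local minima.

Consider a continuous path from $\theta^*$ in $\{\mathcal L\le J^*\}$. The set of times at which it lies in $\mathcal M$ is closed. This set is also open, because $\mathcal L\ge J^*$ on $\Omega_1$ and $\mathcal M$ is interior. So the path stays in $\mathcal M$, and $\theta^*$ is a trap. Every point of $\mathcal M$ fits the data and has $F(x_+)<0$. Its test error is therefore at least $(1-n^{-2})/2$.

*Global minimizers.* Apply the interpolation of Appendix B.3 with $F$ in place of $t$. Any network agrees, on the training inputs and $x_\pm$, with an affine function $\langle w,\bar x\rangle+b$ satisfying $\|w\|\le\Pi(\theta)$. Conversely, a chain of single units realizes any such function with penalty $(\lambda L/2)\|w\|^{2/L}$.

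So global minimizers exist, and each one yields a minimizer of this affine problem with $\|w\|=\Pi(\theta)$. Its objective is at most $J^*$, so all margins exceed one and $w\ne0$. As before, equality puts the rows of $W_1$ in the span.

By symmetry, the margins take constant values $z_\pm$ on the two classes, whose sizes we call $n_\pm$. Stationarity in $b$ gives $n_+|\ell'(z_+)|=n_-|\ell'(z_-)|$, so $|z_+-z_-|\le2\log2$. Stationarity in $w$ gives
$$w=D\Big(v+\sum_i\frac{y_i\xi_i}{2n_{y_i}}\Big)\qquad\text{for some }D>0.$$
Hence $\pm F(x_\pm)=z_\pm-D/(4n_\pm)$. Adding these two identities gives $D\le z_++z_-\le4\min\{z_+,z_-\}$. Both $x_+$ and $x_-$ are therefore classified correctly, and the test error is at most $n^{-2}$. ∎

### B.5 Proof of Proposition 4.5

Condition on the labels, with each class of size at least $n/3$. For $i\ne j$ we have $\mathbb E\langle\xi_i,\xi_j\rangle^2=1/(d-1)$. So the Gram matrix of $v,\xi_1,\dots,\xi_n$ tends to the identity in probability.

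Projecting the rows of $W_1$ onto the span of these vectors preserves $\Omega_1$ and the training outputs. It lowers the penalty unless the rows already lie in the span. We may therefore work in $\mathbb R^{n+1}$, with the vectors close to an orthonormal basis. Truncating biases as in Appendix A.3 preserves $\mathcal L$ and (5.1), and it makes sublevel sets bounded. So $\mathcal L$ attains its minimum on $\Omega_1$.

We claim that, for data close enough to orthonormal, every such minimizer satisfies (5.1) strictly and has $z_{\min}>1$ and $F(x_+)<-1/2$. Otherwise, take data converging to the orthonormal configuration and minimizers that violate one of these conditions. After truncation, a subsequence of the minimizers converges to a point of the limiting set $\Omega_1$.

The network $\theta^*$ satisfies (5.1) strictly, so it is feasible for all late terms of the sequence. The limit therefore has objective at most $J^*$. By Lemma 5.7 it satisfies all three open conditions, which is a contradiction.

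As in Appendix B.4, these minimizers are local minima and traps. Their weight norms are bounded independently of $d$. For a fresh noise vector, $\mathbb E\|W_1\xi\|^2\le\|W_1\|_F^2/(d-1)\to0$. So a positive test example is misclassified with probability $1-o(1)$. ∎

### B.6 Proof of Proposition 4.3

Take $P=1$. Let $x_1=(1/2,3/8)$ and $x_2=(-1/2,3/8)$ have label $+1$, and let $x_3=0$ have label $-1$. Put $I_1=\{1\}$, $I_2=\{2\}$ and $I_0=\{3\}$.

Since $\langle x_1-x_3,x_3-x_2\rangle>0$, the first condition in (5.1) holds for $l_0=0$ and every $\theta$. Lemma 5.5 and the AM–GM inequality give $\mathcal L\ge\min J$ on $\Omega_0$.

As $\lambda\to0$, we have $\min J\to0$. So the smallest margin $z$ at a minimizer of $J$ tends to infinity. As in Appendix B.2, a minimizer exists, it has $t_1>t_3>t_2$, and its two lines meet at $t_3$. The construction in Appendix B.3, with $L=3$, realizes it in the interior of $\Omega_0$ with one non-idle first-layer unit. This network is a fitting local minimum, and it is terminal with $k=1$.

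Let $q_1=t_1-t_3$ and $q_2=t_3-t_2$. Then $S_mq_m\ge2z$ and $q_1+q_2\le\|w\|$, so
$$\Pi=(S_1+S_2)\|w\|\ge2z\Big(\frac1{q_1}+\frac1{q_2}\Big)(q_1+q_2)\ge8z.$$
The affine function $\Pi\cdot(\langle(0,1),x\rangle-3/16)$ can be realized with the same penalty, and its margin is at least $3z/2$. For large $z$ its loss is at most $\ell(3z/2)<\ell(z)/3$, while the loss of the local minimum is at least $\ell(z)/3$. So the local minimum is not global. ∎
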